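# Sharp Envelopes for Matérn Kriging Weights on an Interval and the Limits of the Exponential Envelope Condition

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

Kriging is usually thought of as a local average. One way to make this precise is to bound its weights by a fixed decreasing function of distance, measured in bandwidths. Such a bound, called an envelope, lets the theory of kernel smoothers be applied to Kriging. This paper asks which envelopes are possible.

Suppose that
$$y_i=g(x_i)+\epsilon_i,\qquad i=1,\dots,n,$$
where $g$ is a mean zero stationary process with covariance $k$. The errors have mean zero and variance $\sigma^2=n\lambda$, and are uncorrelated with each other and with $g$. Write the Kriging estimator as
$$g_n(x)=\frac1n\sum_{i=1}^n w_n(x,x_i)\,y_i .$$
An envelope $E$ with bandwidth $h$ is a bound
$$|w_n(x,x')|\le h^{-d}E(|x-x'|/h),\tag{1}$$
where $d$ is the dimension. The same definition applies to the equivalent kernel $G_\lambda(x-x')$, the translation invariant approximation to $w_n$.

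Furrer, Nychka and Piret, cited below as FNP, consider $d=1$ and a Matérn covariance with smoothness $\nu$. For every rational $\nu+1/2>1$ they state an exponential envelope for $G_\lambda$ (their Theorem 3.1), and one for $w_n$ that is uniform on $[0,1]$ (their Theorem 3.4). They calculate $G_\lambda$ when $\nu+1/2$ is an integer and leave the remaining proofs unfinished. They also expect the approach to carry over to other covariances and dimensions. We show that both statements fail when $\nu+1/2$ is not an integer, and we find the sharp envelopes for $w_n$. We also determine all spectral densities, in any dimension, for which $G_\lambda$ has an exponential envelope.

Equivalent kernels for splines go back to Silverman (1984). Exponential envelopes for splines of integer order are due to Nychka (1995) and Eggermont and LaRiccia (2006), and Kleiber and Nychka (2015) develop equivalent kernels for Kriging. Stein (2002, 2011) gives conditions under which distant observations have a negligible effect on mean squared error, which is a different question from the size of their weights. Large weights at the ends of a string of data are familiar in practice (Deutsch, 1994). The closest mathematical work concerns fractional time series, whose partial autocorrelations decay like the reciprocal of the lag (Hosking, 1981; Inoue, 2008). We borrow the Hankel operator method of Inoue and Kasahara (2006) and Inoue (2008). Those papers treat one fixed, regularly sampled series. Here the locations are irregular and fill a fixed interval, so the estimates must be uniform in $\lambda$ and in the design.

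To state the main result, let $k$ have the Matérn spectral density $c_0(\alpha^2+\omega^2)^{-s}$, where $s=\nu+1/2$ and $\alpha,c_0>0$, and put $h=(\lambda/c_0)^{1/(2s)}$. Let $D_n=\sup|F_n-F|$ be the distance between the empirical distribution function $F_n$ of the locations and the uniform distribution function $F$ on $[0,1]$.

**Theorem 1.1.** *Let $\nu>1/2$, let the locations lie in $[0,1]$, and suppose that $\lambda\to0$ and $D_n/h\to0$. If $\nu+1/2$ is not an integer, then $w_n(0,1)$ converges to a limit $\tau$ that depends only on $\nu$ and $\alpha$, and*
$$|\tau|\ \ge\ \frac{|\cos\pi\nu|}{\pi}\int_\alpha^\infty\Big(\frac{u-\alpha}{u+\alpha}\Big)^{\nu+1/2}e^{-u}\,du\ >\ 0 .$$
*For large $n$, the bound (1) then holds on $[0,1]^2$ with $E(r)=C/(1+r)$, and it fails for every $E(r)=o(1/r)$. If $\nu+1/2$ is an integer, (1) holds for large $n$ with an exponential $E$.*

Thus, in estimating $g(0)$, the most distant observation receives a weight of order $1/n$, as it would in the sample mean. However large the non-integer $\nu+1/2$ is, no decreasing integrable envelope holds on the whole interval. For interior prediction points the sharp envelope is $(1+r)^{-\nu-3/2}$.

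Two further theorems go beyond the Matérn model. Among covariances with a spectral density, $G_\lambda$ has an envelope that decays faster than every power only if that density is the reciprocal of an elliptic polynomial (Theorem 3.1). For fixed $\sigma^2$ and any locations that fill a cube, a failure of the Markov property across a slab produces distant weights of order at least $1/n$ in some rectangular window (Theorem 3.7).

## 2 Penalized Least Squares and Envelopes

We first fix conventions and recall the reproducing kernel identities on which the proofs rest.

**Definition 2.1 (Equivalent kernel).** *Let $\widehat u(\omega)=\int e^{-i\omega\cdot x}u(x)\,dx$. A spectral density is an even integrable function $f\ge0$ with $\int f>0$, and $k$ is its inverse transform. The equivalent kernel $G_\lambda$ is the inverse transform of $f/(f+\lambda)$.*

**Definition 2.2 (Decay constant).** *Let $\gamma_\lambda$ be the supremum of the $a\ge0$ for which $G_\lambda(x)=O(e^{-a|x|})$, where the implied constant may depend on $\lambda$. Set*
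$$A(k)=\liminf_{\lambda\to0}\ \gamma_\lambda\,G_\lambda(0)^{-1/d}.$$

The number $G_\lambda(0)$ is the effective degrees of freedom per unit volume, so $A(k)$ measures exponential decay per bandwidth. A polynomial is *elliptic* if its homogeneous part of highest degree has no real zero other than the origin.

Let $\mathcal H$ be the Hilbert space with reproducing kernel $k$ and inner product $[\cdot,\cdot]$. If $k$ has a spectral density $f>0$, then $[u,v]=(2\pi)^{-d}\int\widehat u\,\overline{\widehat v}/f$. The Kriging estimator minimizes $n^{-1}\sum(y_i-u(x_i))^2+\lambda[u,u]$ over $\mathcal H$, and $w_n$ is the reproducing kernel for $\int uv\,dF_n+\lambda[u,v]$.

For $d=1$, let $W$ be the reproducing kernel obtained when $F$ replaces $F_n$. Unlike $G_\lambda$, it accounts for the ends of the interval. Pairing $W$ with $k$ gives
$$\lambda W(x,x')+\int_0^1k(x-t)W(t,x')\,dt=k(x-x'),\tag{2}$$
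and $w_n$ satisfies the same equation with $dF_n$. Pairing $W$ with $w_n$ in both inner products, as in Nychka (1995) and FNP, gives
$$w_n(x,x')-W(x,x')=\int W(x,t)\,w_n(t,x')\,d(F-F_n)(t).\tag{3}$$

Constants $c,C>0$ may depend on the covariance, but not on $\lambda$, $n$ or the locations. Bounds on derivatives of Lipschitz functions hold almost everywhere, and $\delta$ is the unit mass at the origin.

## 3 Theorems

**Theorem 3.1 (Exponential Envelope Condition).** *Let $f$ be any spectral density on $\mathbb R^d$. The following are equivalent.*

(a) *For all small $\lambda$, $|G_\lambda(x)|\le h^{-d}E(|x|/h)$, where $h=h(\lambda)>0$ is arbitrary and $E$ is a fixed bounded decreasing function that decays faster than every power.*

(b) *Statement (a) holds with $E(r)=Ce^{-cr}$.*

(c) *$A(k)>0$.*

(d) *Almost everywhere, $1/f$ equals an elliptic polynomial $P$ of some degree $2m>d$.*

*In that case one may take $h=\lambda^{1/(2m)}$. Moreover, if $v_d$ is the volume of the unit ball and $\theta=\pi d/(2m)$, then*
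$$A(k)\le 2\pi\sin\Big(\frac{\pi}{2m}\Big)\Big(\frac{\sin\theta}{v_d\,\theta}\Big)^{1/d},\tag{4}$$
*with equality exactly when the leading part of $P$ is a multiple of $|\omega|^{2m}$.*

Proof: See Section 4.1. □

**Remark 3.2.** A Matérn covariance satisfies (d) exactly when $\nu+d/2$ is an integer. Reciprocal polynomial spectra are classical in the theory of Markov fields (Pitt, 1971; Rozanov, 1982), and the implication from (d) to (b) is a standard contour shift. The new content is the converse, which assumes nothing about the regularity of $f$ or the form of the bandwidth, together with (4).

For $d\le2$, the right side of (4) equals 2 if $m\le2$ and is at most $\sqrt\pi$ otherwise. So the largest decay constant of any spectral density in these dimensions is 2. It is attained by the Matérn models with $\nu=1/2$ and $\nu=3/2$ on the line, and with $\nu=1$ in the plane.

**Assumption 3.3 (Infill asymptotics).** *The dimension is one, the covariance is Matérn with $s=\nu+1/2>1$, and the locations lie in $[0,1]$. With $h=(\lambda/c_0)^{1/(2s)}$, both $h\to0$ and $D_n/h\to0$ as $n\to\infty$.*

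For large $n$ this implies the design assumption of FNP. For fixed $\sigma^2$ it holds for regular grids, and almost surely for independent uniform locations. Define
$$K_h(x)=\frac{h^s}{(h+|x|)^{s+1}},\qquad \beta_h(x)=\Big(\frac h{h+x}\Big)^s+\Big(\frac h{h+1-x}\Big)^s,$$
$$Z(x,x')=K_h(x-x')+\beta_h(x)\beta_h(x').$$

**Theorem 3.4 (Approximation).** *Under Assumption 3.3, for large $n$ and all $x,x'\in[0,1]$,*
$$|w_n|+h|\partial_xw_n|\le CZ,\qquad |w_n-W|\le C\,\frac{D_n}{h}\,Z .$$
*If $s$ is an integer, $Z$ may be replaced by $h^{-1}e^{-c|x-x'|/h}$.*

Proof: See Section 4.2. □

The term $\beta_h(x)\beta_h(x')$ links the two ends of the interval. To describe its effect exactly, put
$$R(t)=\frac{\sin\pi s}{\pi}\int_\alpha^\infty\Big(\frac{u-\alpha}{u+\alpha}\Big)^se^{-ut}\,du,\qquad b_*(t)=\frac{\Gamma(s+1)\sin\pi s}{\pi}\,\frac{e^{-\alpha t}}{t^{s+1}}$$
for $t>0$. Let $H$ be the operator on $L^2(0,\infty)$ with kernel $R(1+t+t')$. Since $|R(t)|\le e^{-\alpha t}/(\pi t)$, Hilbert's inequality gives $\|H\|\le e^{-\alpha}<1$. With $r_t=R(1+t+\cdot)$, the operators $H^2+H^4+\cdots$ and $H+H^3+\cdots$ have the bounded continuous kernels
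$$M^e(t,t')=\langle r_t,(I-H^2)^{-1}r_{t'}\rangle,\qquad M^o(t,t')=R(1+t+t')+\langle r_t,H(I-H^2)^{-1}r_{t'}\rangle.\tag{5}$$

**Theorem 3.5 (Weights at the ends).** *Let Assumption 3.3 hold with $s$ not an integer.*

1. *$w_n(0,1)\to\tau:=M^o(0,0)$. This limit has the sign of $\sin\pi s$, and $|\tau|\ge|R(1)|>0$.*

2. *For $0<x<1$,*
$$h^{-s}w_n(x,0)\to\chi(x):=b_*(x)+\int_0^\infty\big[b_*(x+t)M^e(t,0)+b_*(1-x+t)M^o(t,0)\big]\,dt,$$
*and $\chi$ has only isolated zeros in $(0,1)$.*

*Both limits are unchanged if the second argument of $w_n$ is replaced by the nearest observation location.*

Proof: See Section 4.3. □

**Remark 3.6.** For $x$ in a compact subinterval of $(0,1)$ we have $Z\le CK_h(x-x')$, with $C$ depending on the subinterval. So (1) holds there with $E(r)=C(1+r)^{-s-1}$. For non-integer $s$, Part 2 rules out $E(r)=o(r^{-s-1})$ on every such subinterval of positive length.

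The last theorem needs no discrepancy assumption. Cut a closed cube $\Omega\subset\mathbb R^d$ into three boxes $B_-,B_0,B_+$ with nonempty interiors, according to whether a chosen coordinate lies below, in, or above an interval $[t_1,t_2]$. Number the locations in increasing order of that coordinate. For $i<j$, let $a_{ij}$ be the coefficient of $y_j$ in the Kriging estimate of $g(x_i)$ from the window $y_i,\dots,y_j$.

Let $\rho$ be the supremum, over $x\in B_-$ and $x'\in B_+$, of the absolute partial correlation of $g(x)$ and $g(x')$ given $g$ on $B_0$. A partial correlation is taken to be zero if either residual vanishes.

**Theorem 3.7 (Arbitrary locations).** *Let $k$ be a continuous stationary covariance and fix $\sigma^2>0$. Suppose that the locations lie in $\Omega$ and that their number in each nonempty open subset of $\Omega$ tends to infinity. Then*
$$\liminf_{n\to\infty}\sum_{x_i\in B_-}\ \sum_{x_j\in B_+}a_{ij}^2\ \ge\ \Big(\frac{\rho\,\sigma^2}{\sigma^2+k(0)}\Big)^2.\tag{6}$$
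*Moreover, $\rho>0$ in each of the following cases.*

1. *The covariance is Matérn and $\nu+d/2$ is not an integer. The cube and the cut are arbitrary.*

2. *There is a spectral density with $f\ge c(1+|\omega|)^{-p}$ for some $p$, and $1/f$ is not almost everywhere a polynomial. The cut is suitably chosen, and $\Omega$ is any sufficiently large cube centered at the origin.*

Proof: See Section 4.4. □

The sum in (6) has fewer than $n^2$ terms. If $\rho>0$, then for large $n$ some pair at distance at least $t_2-t_1$ has $|a_{ij}|\ge c/n$. Hence no envelope $E(r)=o(r^{-d})$ holds over all these windows, for any bandwidth tending to zero.

## 4 Technical Part

### 4.1 Proof of the Envelope Theorem 3.1

Write $N(\lambda)=G_\lambda(0)$, which increases as $\lambda$ decreases. From Definition 2.1,
$$\widehat G_{t\lambda}\,\big(t+(1-t)\widehat G_\lambda\big)=\widehat G_\lambda,\qquad 0<t<1.\tag{7}$$
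We prove (b)⇒(c)⇒(a)⇒(d)⇒(b). The first implication holds because (b) gives $\gamma_\lambda\ge c/h$ and $N\le Ch^{-d}$.

*(c) implies (a).* Fix $0<c<A(k)$ and put $r=cN(\lambda)^{1/d}$. For small $\lambda$, every $\widehat G_{t\lambda}$ with $0<t\le1$ is holomorphic in the tube $|\operatorname{Im}\zeta|<r$, and (7) holds there. If $\widehat G_\lambda(\zeta)=-t/(1-t)$ for some $t\in(0,1)$, the left side of (7) is zero and the right side is not. So $\widehat G_\lambda$ omits the negative real axis. Being nonconstant, it is an open map, so it also omits zero. It therefore has a holomorphic square root with positive real part.

A holomorphic function $\varphi$ on the unit disk with $\operatorname{Re}\varphi>0$ and $\varphi(0)>0$ satisfies $|\varphi(z)|\le\varphi(0)(1+|z|)/(1-|z|)$. Apply this at $z=i/2$ to $\widehat G_\lambda(\xi+2z\eta)^{1/2}$, where $\xi,\eta$ are real and $|\eta|=r/2$. We obtain
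$$|\widehat G_\lambda(\xi+i\eta)|\le9\,\widehat G_\lambda(\xi).$$
Fourier inversion of $e^{\eta\cdot x}G_\lambda(x)$ gives $|G_\lambda(x)|\le9N(\lambda)e^{-r|x|/2}$. This is (a) with $h=N^{-1/d}$.

*(a) implies (d).* We first show that $h$ is at most a power of $\lambda$. By (a), $\widehat G_\lambda$ has Lipschitz constant at most $Ch$ and vanishes at infinity. For small $\lambda$ it exceeds $1/2$ somewhere, so it takes the value $1/2$. It thus lies in $[1/4,3/4]$ on a ball of radius $c/h$. By (7),
$$N(\lambda/2)-N(\lambda)=(2\pi)^{-d}\int\frac{\widehat G_\lambda(1-\widehat G_\lambda)}{1+\widehat G_\lambda}\ \ge\ ch^{-d}\ \ge\ \frac{c}{E(0)}N(\lambda).$$
Iteration gives $N(\lambda)\ge c\lambda^{-a}$ for some $a>0$. Since $h^d\le E(0)/N$, there is a positive integer $p$ with $h^p=o(\lambda)$.

Next, Definition 2.1 gives
$$k-G_\lambda*k=\lambda G_\lambda.\tag{8}$$
By dominated convergence, $\lambda G_\lambda(0)\to0$. Evaluating (8) at zero, and using the envelope and the continuity of $k$, gives $\int G_\lambda\to1$.

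Let $\phi$ be a test function such that all derivatives of $k*\phi$ of order less than $p$ vanish at zero. Then $|k*\phi(x)|\le C_\phi|x|^p$. Convolving (8) with $\phi$ gives
$$\phi(0)=\lim_{\lambda\to0}G_\lambda*\phi(0)=-\lim_{\lambda\to0}\lambda^{-1}G_\lambda*k*\phi(0)=0,$$
because the last expression is $O(h^p/\lambda)$. Hence the functional $\phi\mapsto\phi(0)$ is a linear combination of the finitely many functionals $\phi\mapsto\partial^\beta(k*\phi)(0)$, $|\beta|<p$. That is, $\delta=\sum c_\beta\partial^\beta k$. Taking transforms gives $Pf=1$ almost everywhere for a polynomial $P$, which must be real and nonnegative.

Let $q$ be the degree of $P$ and $P_q$ its leading part. The functions $h^dG_\lambda(hx)$ are dominated by $E(|x|)$. Along a sequence $\lambda\to0$ they converge weak-* in $L^\infty$ to some $U$ with $|U(x)|\le E(|x|)$, and $\lambda h^{-q}\to t\in[0,\infty]$. By the domination, their transforms $[1+\lambda P(\omega/h)]^{-1}$ converge pointwise to $\widehat U$. This function is continuous, equals one at the origin and vanishes at infinity.

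If $t=0$ then $\widehat U\equiv1$, and if $t=\infty$ then $\widehat U=0$ almost everywhere. Both are impossible, so $\widehat U=(1+tP_q)^{-1}$ with $0<t<\infty$. Decay at infinity now forces $P$ to be elliptic. Finally, $q$ is even because $P\ge0$, and $q>d$ because $f$ is integrable.

*(d) implies (b).* Take $h=\lambda^{1/(2m)}$ and let $\gamma_*=\inf\{|\operatorname{Im}\zeta|:P_{2m}(\zeta)=-1\}$. By ellipticity $\gamma_*>0$, and for each $a<\gamma_*$ we have $|1+P_{2m}(\zeta)|\ge c(1+|\zeta|)^{2m}$ on $|\operatorname{Im}\zeta|\le a$. Since
$$\lambda P(\zeta/h)=P_{2m}(\zeta)+O\big(h(1+|\zeta|)^{2m-1}\big),$$
a bound of the same form holds for $1+\lambda P(\zeta/h)$ when $\lambda$ is small. Shifting the contour in the inversion integral gives $|G_\lambda(x)|\le Ch^{-d}e^{-a|x|/h}$.

*Proof of (4).* Let $L$ be the maximum of $P_{2m}$ on the unit sphere, attained at $\xi$. The zeros of $z\mapsto1+\lambda P(z\xi/h)$ converge to those of $1+Lz^{2m}$, and $1+\lambda P$ has no zero with $|\operatorname{Im}\zeta|<\gamma_\lambda$. Therefore
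$$\limsup_{\lambda\to0} h\gamma_\lambda\le L^{-1/(2m)}\sin\frac{\pi}{2m}.$$
Also, by dominated convergence,
$$h^dN(\lambda)\to(2\pi)^{-d}\int\frac{d\omega}{1+P_{2m}(\omega)}\ \ge\ (2\pi)^{-d}L^{-d/(2m)}\frac{v_d\,\theta}{\sin\theta},$$
with strict inequality unless $P_{2m}=L|\omega|^{2m}$. These two bounds give (4).

If $P_{2m}=L|\omega|^{2m}$, the inequality $|\operatorname{Im}\sqrt{\zeta\cdot\zeta}|\le|\operatorname{Im}\zeta|$ shows that $\gamma_*=L^{-1/(2m)}\sin(\pi/(2m))$. The contour shift gave $\liminf h\gamma_\lambda\ge\gamma_*$, so equality holds in (4). □

### 4.2 Proof of the Approximation Theorem 3.4

We derive an exact formula for $W$ and then pass to $w_n$ through (3).

Let $b$ and $R_\lambda$ be the functions of Lemma A.1. Define $H_\lambda$, $M^e_\lambda$ and $M^o_\lambda$ as in (5), with $R_\lambda$ in place of $R$. Part 3 of that lemma shows that $H_\lambda\to H$ in Hilbert–Schmidt norm, and that $R_\lambda(1+t+\cdot)\to r_t$ in $L^2$ uniformly in $t\ge0$. So $\|H_\lambda\|$ stays away from one for small $\lambda$, and
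$$M^e_\lambda\to M^e,\qquad M^o_\lambda\to M^o\qquad\text{uniformly on }[0,\infty)^2.\tag{9}$$
Write $b_x=b(x+\cdot)$, regarded as a function on $(0,\infty)$, and $\mathbf b_x=(b_x,b_{1-x})$.

**Lemma 4.1.** *For small $\lambda$ and $x,x'\in[0,1]$,*
$$W(x,x')=G_\lambda(x-x')+\langle b_x,b_{x'}\rangle+\langle b_{1-x},b_{1-x'}\rangle+\Big\langle\mathbf b_x,\begin{pmatrix}M^e_\lambda&M^o_\lambda\\M^o_\lambda&M^e_\lambda\end{pmatrix}\mathbf b_{x'}\Big\rangle.\tag{10}$$

Proof:
Let $\Pi$ be convolution with $\delta-b$ on $L^2(\mathbb R)$. By Lemma A.1, $\Pi^*\Pi$ is convolution with $\delta-G_\lambda$, and its inverse is convolution with $\delta+k/\lambda$. By (2), $I-W$ is the inverse of the compression of this last operator to $L^2[0,1]$. The Schur complement formula therefore gives, for $\phi\in L^2[0,1]$,
$$\langle\phi,(I-W)\phi\rangle=\min\big\{\|\Pi(\phi+\psi)\|^2:\ \psi\in L^2(\mathbb R\setminus[0,1])\big\}.$$
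Thus $\langle\phi,W\phi\rangle-\langle\phi,G_\lambda*\phi\rangle$ is the squared norm of the projection of $\Pi\phi$ onto $\Pi L^2(-\infty,0)+\Pi L^2(1,\infty)$.

The kernels of $\Pi$ and $\Pi^{-1}$ are supported on $[0,\infty)$. Hence
$$\Pi L^2(1,\infty)=L^2(1,\infty),\qquad \Pi L^2(-\infty,0)=SL^2(-\infty,0),$$
where $S=\Pi(\Pi^*)^{-1}$ is the unitary operator of convolution with $\delta-R_\lambda$. These two spaces are the ranges of the isometries $J_1u=u(\cdot-1)$ and $J_0u=S[u(-\,\cdot)]$, defined on $L^2(0,\infty)$. Using $S^*\Pi=\Pi^*$, we find
$$J_1^*J_0=-H_\lambda,\qquad J_0^*\Pi\phi=-\int_0^1\phi(x)\,b_x\,dx,\qquad J_1^*\Pi\phi=-\int_0^1\phi(x)\,b_{1-x}\,dx .$$
With $\mathbf v=\int_0^1\phi(x)\mathbf b_x\,dx$, the squared norm of the projection is therefore
$$\Big\langle\mathbf v,\begin{pmatrix}I&-H_\lambda\\-H_\lambda&I\end{pmatrix}^{-1}\mathbf v\Big\rangle.$$
Expanding the inverse as a geometric series and polarizing gives (10) almost everywhere. Both sides are continuous. □

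Proof of Theorem 3.4:
Since $1-\widehat G_\lambda=|1-\widehat b|^2$, the even continuous function $G_\lambda$ satisfies
$$G_\lambda(x)=b(x)-\langle b_x,b_0\rangle,\qquad x>0.\tag{11}$$
Lemma A.1 gives $|b|+h|b'|\le CK_h$. For $x,x'\ge0$ we also have
$$\int_0^\infty K_h(x+t)K_h(x'+t)\,dt\le CK_h(x-x'),\qquad\int_0^\infty K_h(x+t)\,dt=\frac1s\Big(\frac h{h+x}\Big)^s.$$
With (11), the first relation controls the first three terms of (10). With (9), the second controls the last term. Hence
$$|W|+h|\partial_xW|\le CZ,\tag{12}$$
and by symmetry the same bound holds for $\partial_{x'}W$.

We need two properties of $Z$. It changes by at most a constant factor when an argument moves by $h$, and
$$\int_0^1Z(x,t)Z(t,x')\,dt\le CZ(x,x').\tag{13}$$
The first is clear. The second follows from
$$K_h*K_h\le CK_h,\qquad \int_0^1K_h(x-t)\beta_h(t)\,dt\le C\beta_h(x),\qquad\beta_h\le2 .$$
For the first of these, one of the two factors in the convolution is evaluated at no less than half the total distance. For the second, split the integral at $t=x/2$ for the first summand of $\beta_h$, and symmetrically for the other.

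Once $D_n\le h$, the measure $dF_n$ gives mass at most $3h$ to any interval of length $h$. So (13) also holds with $dF_n$ in place of $dt$.

Let $X_0=\sup|w_n|/Z$ and $X_1=\operatorname{ess\,sup}h|\partial_xw_n|/Z$. They are finite by the analogue of (2) for $w_n$, because $k$ is Lipschitz when $s>1$. Differentiating (3) in $x$ and using (12) and (13) gives $X_1\le C(1+X_0)$. Integrating (3) by parts gives
$$|w_n-W|\le D_n\int_0^1\big|\partial_t[W(x,t)w_n(t,x')]\big|\,dt\le C\frac{D_n}h(X_0+X_1)\,Z .$$
Hence $X_0\le C+C(D_n/h)(1+X_0)$. Since $D_n/h\to0$, both $X_0$ and $X_1$ are bounded for large $n$, and the two claims follow.

Now let $s$ be an integer. By Part 4 of Lemma A.1, the kernels $M_\lambda^e$ and $M_\lambda^o$ are $O(e^{-c/h})$. Then (10) and (11) give (12) with $Z$ replaced by $K_h(x-x')e^{-c'|x-x'|/h}$ for a small $c'>0$. This function has the same two properties as $Z$, so the argument applies unchanged. □

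### 4.3 Proof of the Limit Theorems 3.5 and 1.1

Proof of Theorem 3.5:
We have $Z(0,1)=O(1)$, and $Z(x,0)=O(h^s)$ for fixed $x\in(0,1)$. By Theorem 3.4 it is enough to find the limits for $W$. Each end of the interval is within $D_n$ of an observation, so the derivative bound of that theorem and the symmetry of $w_n$ give the last assertion.

Since $|1-\int b|^2=\lambda/(\lambda+f(0))\to0$ and $|b|\le CK_h$, the functions $b$ form an approximate identity at zero. Also $\|b_1\|_{L^1}=O(h^s)$.

1. At $(0,1)$ the first three terms of (10) are $O(h^s)$. By (9),
$$W(0,1)=\int_0^\infty\!\!\int_0^\infty b(t)M^o_\lambda(t,t')b(t')\,dt\,dt'+O(h^s)\ \to\ M^o(0,0).$$
Expanding (5),
$$M^o(0,0)=R(1)+\int_0^\infty\!\!\int_0^\infty R(1+t)R(1+t+t')R(1+t')\,dt\,dt'+\cdots.$$
Each term contains an odd number of factors $R$, so each has the sign of $\sin\pi s$.

2. At $(x,0)$ the first two terms of (10) sum to $b(x)$ by (11). Therefore
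$$W(x,0)=b(x)+\langle b_x,M^e_\lambda b\rangle+\langle b_{1-x},M^o_\lambda b\rangle+O(h^{2s}).$$
By Lemma A.1 and dominated convergence, $h^{-s}b_x\to b_*(x+\cdot)$ in $L^1$, and likewise at $1-x$. By (9), $M^e_\lambda b$ and $M^o_\lambda b$ converge pointwise and boundedly to $M^e(\cdot,0)$ and $M^o(\cdot,0)$. This gives the limit $\chi$.

   The formula for $\chi$ is holomorphic in the strip $0<\operatorname{Re}x<1$. As $x\downarrow0$, its first term has exact order $x^{-s-1}$ and the integral is $O(x^{-s})$. So $\chi$ is not identically zero, and its zeros are isolated. □

Proof of Theorem 1.1:
Note that $\sin\pi s=\cos\pi\nu$ and $Z\le C/(h+|x-x'|)$. The limit and the upper bounds then follow from Theorems 3.4 and 3.5. An envelope $E(r)=o(1/r)$ would give $|w_n(0,1)|\le h^{-1}E(1/h)\to0$, which contradicts $\tau\ne0$. □

### 4.4 Proof of the Lower Bound in Theorem 3.7

Only second moments are involved, so we may take all variables to be jointly Gaussian. Let $Y_-,Y_0,Y_+$ be the observations in the three boxes. Let $\rho_{ij}$ be the partial correlation of $y_i$ and $y_j$ given $y_{i+1},\dots,y_{j-1}$. The chain rule for conditional mutual information, applied outward from $B_0$ on each side, gives
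$$2I(Y_-;Y_+\mid Y_0)=-\sum_{x_i\in B_-}\sum_{x_j\in B_+}\log(1-\rho_{ij}^2).\tag{14}$$
This is a form of the known factorization of a correlation determinant into partial correlations (Kurowicka and Cooke, 2006).

Let $Q$ be the inverse covariance matrix of $y_i,\dots,y_j$. The smoother matrix for this window is $I-\sigma^2Q$, so $a_{ij}=-\sigma^2Q_{ij}$. The block of $Q$ indexed by $\{i,j\}$ is the inverse of the conditional covariance matrix $V$ of $(y_i,y_j)$ given the observations between them. Hence
$$-\log(1-\rho_{ij}^2)\le\frac{\rho_{ij}^2}{1-\rho_{ij}^2}=Q_{ij}^2\det V\le\Big(\frac{\sigma^2+k(0)}{\sigma^2}\Big)^2a_{ij}^2.\tag{15}$$

To bound (14) from below, fix $x\in B_-$ and $x'\in B_+$ with partial correlation $\rho'\neq0$. Local averages give linear functions $\xi_n$ of $Y_-$ and $\xi_n'$ of $Y_+$ that converge in mean square to $g(x)$ and $g(x')$. In the same way, every element of the closed span $\mathcal G$ of $\{g(t):t\in B_0\}$ is a limit of linear functions of $Y_0$.

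The residuals of $g(x)$ and $g(x')$ given $\mathcal G$ are orthogonal to $Y_0$. It follows that the residuals of $\xi_n$ and $\xi'_n$ given $Y_0$ converge to them. The data processing inequality gives
$$\liminf 2I(Y_-;Y_+\mid Y_0)\ge\liminf2I(\xi_n;\xi_n'\mid Y_0)\ge\rho'^2 .$$
Together with (14) and (15), this proves (6).

It remains to show that $\rho>0$ in the two cases. In both, test functions belong to $\mathcal H$. Let $\mathcal K(B)$ be the closed span of $\{k(x-\cdot):x\in B\}$ in $\mathcal H$. If $\rho=0$, then
$$\mathcal K(\Omega)=\mathcal K_-\oplus\mathcal K(B_0)\oplus\mathcal K_+,\qquad\mathcal K_\pm=\mathcal K(B_0\cup B_\pm)\ominus\mathcal K(B_0).$$
Let $\phi\ne0$ be a test function supported inside $B_-$, and let $\Phi$ be its projection onto $\mathcal K(\Omega)$. Then $\Phi=\phi$ on $\Omega$. So $\Phi$ is orthogonal to $\mathcal K(B_0\cup B_+)$ and lies in $\mathcal K_-$. Consequently
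$$[\Phi,\psi]=0\quad\text{for every test function }\psi\text{ that vanishes on }B_-\cup B_0.\tag{16}$$

1. We use a branch point argument of the kind found in Segal and Goodman (1965). By (16), $\Phi=k*T$ for a distribution $T$ supported in $B_-\cup B_0$. So $\Phi$ decays exponentially and is real analytic where the chosen coordinate, say the first, exceeds $t_2$. It vanishes on $B_+$, and hence on that whole half-space.

   For fixed real $\omega_2,\dots,\omega_d$, the function
$$\widehat\Phi=c_0\,\widehat T\,(\alpha^2+\omega_1^2+\dots+\omega_d^2)^{-\nu-d/2}$$
therefore extends holomorphically to $\operatorname{Im}\omega_1>0$. But $\widehat T$ is entire, and the last factor has a branch point in that half-plane. So $\widehat T=0$, which contradicts $\phi\ne0$.

2. The inverse transform of $1/f$ is a tempered distribution whose support is not contained in $\{0\}$. So there are test functions $\phi,\psi$, with supports on opposite sides of a coordinate slab, such that $[\phi,\psi]\ne0$. Use this slab as the cut. As $\Omega$ increases to $\mathbb R^d$, $\Phi\to\phi$ in $\mathcal H$, so (16) fails for all large $\Omega$. □

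## 5 Extensions/Discussion

- **Mean squared error.** The failure of the exponential envelope does not affect the first order mean squared error in the interior. The Kriging variance is $\lambda w_n(x,x)$. Under Assumption 3.3, Theorem 3.4 and (10) give $w_n(x,x)=G_\lambda(0)(1+o(1))$ for fixed $x\in(0,1)$.

- **Remaining cases.** The sharp envelopes are proved for $d=1$ and $\nu>1/2$, which covers the range of FNP's theorems. For $\nu\le1/2$ or $d\ge2$, Theorem 3.7 gives a lower bound for some window among many. We have not proved it there for a prescribed window, and we have no matching upper bound.

## A Complex Analysis

**Lemma A.1.** *Let $f=c_0(\alpha^2+\omega^2)^{-s}$ with $s>1$, and let $h=(\lambda/c_0)^{1/(2s)}$ be small. There is a real function $b$, zero on $(-\infty,0)$ and Lipschitz on $[0,\infty)$, with the following properties.*

1. *$|1-\widehat b|^2=\lambda/(\lambda+f)$, and $(1-\widehat b)^{-1}-1$ is the transform of an integrable function supported on $[0,\infty)$.*

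2. *$|b|+h|b'|\le CK_h$ on $(0,\infty)$, and $h^{-s}b(x)\to b_*(x)$ for each $x>0$ as $\lambda\to0$.*

3. *The integrable function $R_\lambda$ defined by $1-\widehat R_\lambda=(1-\widehat b)/\overline{(1-\widehat b)}$ satisfies $\sup_{t\ge1}t^2|R_\lambda(t)-R(t)|\to0$.*

4. *If $s$ is an integer, then $|b(x)|+h|b'(x)|+|R_\lambda(x)|\le Ch^{-1}e^{-cx/h}$ for $x>0$.*

Proof:
Put $\kappa=\alpha h\le1/2$. We construct $b(x)=h^{-1}b^\circ(x/h)$, where $p=1-\widehat{b^\circ}$ must satisfy
$$|p(\omega)|^2=\frac{(\kappa^2+\omega^2)^s}{1+(\kappa^2+\omega^2)^s}.\tag{17}$$

Suppose first that $s$ is an integer, so that $R=b_*=0$. Write $1+(\kappa^2-\zeta^2)^s=\prod_{l=1}^s(z_l^2-\zeta^2)$ with $\operatorname{Re}z_l>0$. As $\kappa\to0$, the $z_l$ tend to distinct limits with positive real parts. Take
$$p=\frac{(\kappa+\zeta)^s}{\prod_l(z_l+\zeta)},\qquad\zeta=i\omega .$$
Then (17) holds, and the only pole of $1/p$ is at $-\kappa$. In the left half-plane, $p(\zeta)$ and $p(\zeta)/p(-\zeta)$ have only the simple poles $-z_l$, with bounded residues. Partial fractions give all four parts. From now on $s$ is not an integer.

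*Part 1.* Let $\ell$ be the inverse transform of
$$\Lambda(\omega)=\log\frac{(1+\omega^2)^s}{1+(\kappa^2+\omega^2)^s},$$
and let $j=\lceil2s\rceil$, so that $j\ge3$ and $j>s+1$. We claim that the real even function $\ell$ is Lipschitz and that, uniformly in $\kappa$,
$$|\ell(z)|+|\ell'(z)|\le C(1+|z|)^{-j}.\tag{18}$$
Write $\Lambda=s(1-\kappa^2)/(1+\omega^2)+\Lambda_1$. The first term is the transform of a multiple of $e^{-|z|}$. The derivatives of $\Lambda_1$ of orders $0,\dots,j$ are $O(|\omega|^{-\min(4,2s)})$ for $|\omega|\ge1$. They are $O(|\omega|^{2s-j})$ for $|\omega|\le1$, because the $l$th derivative of $(\kappa^2+\omega^2)^s$ is $O((\kappa+|\omega|)^{2s-l})$. Since $2s>2$ and $2s-j>-1$, the derivatives of $\Lambda_1$ and $\omega\Lambda_1$ of orders $0,\dots,j$ are bounded in $L^1$. This proves (18).

For $r>1$, let $\mathcal A_r$ be the space of Lipschitz functions on $[0,\infty)$ with finite norm $\operatorname{ess\,sup}(1+z)^r(|u|+|u'|)$. Since $(u_1*u_2)'=u_1(0)u_2+u_1'*u_2$, convolution satisfies $\|u_1*u_2\|\le C\|u_1\|\|u_2\|$ in this space. Let $\ell_+$ be the restriction of $\ell$ to $[0,\infty)$. The exponential series shows that $\exp(\widehat\ell_+)=1+\widehat q$ with $q$ bounded in $\mathcal A_j$, and the same holds for $\exp(-\widehat\ell_+)$. Define
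$$p(\omega)=\Big(\frac{\kappa+i\omega}{1+i\omega}\Big)^s\exp\widehat\ell_+(\omega).$$
Then (17) holds, because $2\operatorname{Re}\widehat\ell_+=\Lambda$.

With $\zeta=i\omega$, the first factor is $[1+(1-\kappa)/(\kappa+\zeta)]^{-s}$. Termwise Laplace inversion of the binomial series, followed by analytic continuation, shows that it equals $1-\widehat v$, where
$$v(z)=s(1-\kappa)e^{-\kappa z}\,{}_1F_1\big(1+s;2;-(1-\kappa)z\big),\qquad z\ge0 .$$
We use the standard facts that $z^{a}\,{}_1F_1(a;c;-z)\to\Gamma(c)/\Gamma(c-a)$ as $z\to\infty$, and that the derivative of ${}_1F_1(a;c;\cdot)$ is $(a/c)\,{}_1F_1(a+1;c+1;\cdot)$. They show that $v$ is bounded in $\mathcal A_{s+1}$. The formula with $-s$ in place of $s$ represents the reciprocal factor, and it is integrable because $\kappa>0$. This proves Part 1.

*Part 2.* The function $b^\circ=v+v*q-q$ is bounded in $\mathcal A_{s+1}$, which is the stated bound.

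Fix $x>0$. The asymptotic formula above gives $h^{-s-1}v(x/h-t)\to b_*(x)$ for each $t$, and this quantity is bounded for $0\le t\le x/(2h)$. The term $q(x/h)$ is $O(h^j)=o(h^{s+1})$, and so is the part of $\int v(x/h-t)q(t)\,dt$ with $t>x/(2h)$. By dominated convergence,
$$h^{-s}b(x)=b_*(x)\Big(1+\int q\Big)+o(1).$$
Finally, $1+\int q=e^{\Lambda(0)/2}\to1$.

*Part 3.* Write $S_\lambda=1-\widehat R_\lambda$. Then $S_\lambda(\omega)=S_0(\omega)\Theta(h\omega)$, where $\Theta=e^{i\vartheta}$ and
$$S_0(\omega)=\Big(\frac{\alpha+i\omega}{\alpha-i\omega}\Big)^s,\qquad\vartheta(\omega)=-2s\arctan\omega-2\int_0^\infty\ell(z)\sin(\omega z)\,dz .$$
By (18), $|z|\ell$ is bounded in $L^1\cap L^2$, so $\vartheta'$ is bounded in $L^\infty\cap L^2$. Also $z|z|\ell$ and its derivative are bounded in $L^2$, so $\vartheta''$ is bounded in $L^1$ by the Cauchy–Schwarz inequality. Thus $\Theta(0)=1$ and $\|\Theta'\|_\infty+\|\Theta''\|_1\le C$. Since $S_0'$ and $S_0''$ are integrable,
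$$S_\lambda''=S_0''\,\Theta(h\,\cdot)+2hS_0'\,\Theta'(h\,\cdot)+h^2S_0\,\Theta''(h\,\cdot)\ \to\ S_0''\quad\text{in }L^1 .$$
The inverse transform of $S_\lambda''$ is $t^2R_\lambda(t)$, which therefore converges uniformly.

To identify the limit, let $\Psi(\zeta)=[(\alpha+\zeta)/(\alpha-\zeta)]^s$. For $t>0$ the limit is
$$-\frac1{2\pi i}\int_{i\mathbb R}e^{\zeta t}\,\Psi''(\zeta)\,d\zeta .$$
The function $\Psi$ is bounded and holomorphic in the left half-plane cut along $(-\infty,-\alpha]$. Bend the contour into two rays in that half-plane, integrate by parts twice, and collapse the contour onto the cut. At $\zeta=-u$, the boundary values of $\Psi$ from above and below are $e^{\pm i\pi s}[(u-\alpha)/(u+\alpha)]^s$. The result is $t^2R(t)$. □

## References

Deutsch, C. V. (1994). Kriging with strings of data. *Mathematical Geology* 26, 623–638.

Eggermont, P. P. B. and LaRiccia, V. N. (2006). Equivalent kernels for smoothing splines. *Journal of Integral Equations and Applications* 18, 197–225.

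Furrer, E. M., Nychka, D. W. and Piret, C. An asymptotic framework for Kriging under the Matérn covariance model. Manuscript, National Center for Atmospheric Research.

Hosking, J. R. M. (1981). Fractional differencing. *Biometrika* 68, 165–176.

Inoue, A. (2008). AR and MA representation of partial autocorrelation functions, with applications. *Probability Theory and Related Fields* 140, 523–551.

Inoue, A. and Kasahara, Y. (2006). Explicit representation of finite predictor coefficients and its applications. *Annals of Statistics* 34, 973–993.

Kleiber, W. and Nychka, D. W. (2015). Equivalent kriging. *Spatial Statistics* 12, 31–49.

Kurowicka, D. and Cooke, R. M. (2006). Completion problem with partial correlation vines. *Linear Algebra and its Applications* 418, 188–200.

Nychka, D. (1995). Splines as local smoothers. *Annals of Statistics* 23, 1175–1197.

Pitt, L. D. (1971). A Markov property for Gaussian processes with a multidimensional parameter. *Archive for Rational Mechanics and Analysis* 43, 367–391.

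Rozanov, Yu. A. (1982). *Markov Random Fields*. Springer.

Segal, I. E. and Goodman, R. W. (1965). Anti-locality of certain Lorentz-invariant operators. *Journal of Mathematics and Mechanics* 14, 629–638.

Silverman, B. W. (1984). Spline smoothing: the equivalent variable kernel method. *Annals of Statistics* 12, 898–916.

Stein, M. L. (2002). The screening effect in Kriging. *Annals of Statistics* 30, 298–323.

Stein, M. L. (2011). When does the screening effect hold? *Annals of Statistics* 39, 2795–2819.
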